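\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf On the distortion between directed and undirected effective resistances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly connected, weight balanced digraph with nonnegative weights, the symmetric part of the Laplacian pseudoinverse defines an effective resistance between nodes. A signed undirected graph always reproduces these resistances exactly. In this paper we determine how well, in the worst case, an undirected graph with nonnegative weights can reproduce them. If the skew-symmetric part of the Laplacian has size at most $\sigma$ relative to its symmetric part, then symmetrizing the Laplacian distorts the resistances by a factor of at most $1+\sigma^2$. We show that no smaller factor can be guaranteed, even if the undirected graph may have arbitrary edges and additional nodes. In particular, there is no universal constant within which the commute times of every finite irreducible Markov chain can be matched by those of a reversible chain.
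\end{abstract}

\section{INTRODUCTION}

On an undirected graph, the pseudoinverse of the Laplacian defines the effective resistance. This is a distance between nodes \cite{KR}, it is invariant under Kron reduction \cite{DB}, and it is proportional to the commute time of the random walk \cite{Chandra}. Fontan and Altafini \cite{FA21,FA23} extend it to digraphs by means of the symmetric part $L^\dagger_s$ of the Laplacian pseudoinverse. For nonnegative weight balanced digraphs, this extension keeps all three properties \cite{SS,DS,Boley}. One may therefore ask whether it is a new kind of distance, or just the effective resistance of some other, undirected, graph.

The only undirected graph on the same nodes with exactly the same resistances has Laplacian $(L^\dagger_s)^\dagger$, and it may be signed. For instance,
\[
L=\begin{bmatrix}1&0&-1&0\\0&1&-1&0\\0&0&2&-2\\-1&-1&0&2\end{bmatrix}
\quad\text{gives}\quad
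(L^\dagger_s)^\dagger=\frac16\begin{bmatrix}7&1&-4&-4\\1&7&-4&-4\\-4&-4&16&-8\\-4&-4&-8&16\end{bmatrix},
\]
which has an edge of weight $-1/6$. This signed graph is studied by Kajiura and Sato \cite{KS}. An analogous construction for the directed resistance of \cite{YSL} is given in \cite{Fitch}. In the language of Markov chains, Doyle and Steiner asked whether every matrix of commute times comes from a reversible chain, and they report a negative answer by Lyons and Peres \cite{DS}.

Such examples rule out exact equality. They leave open whether the negative weights can always be removed at the price of a bounded distortion. The obvious attempt is to use the symmetric part $L_s$ of the Laplacian. Its distortion is at most $1+\sigma^2$, where $\sigma$ measures the skew-symmetric part of $L$ against $L_s$; this is the comparison under a sector condition of Gaudilli\`ere and Landim \cite{GL}. However, $L_s$ can be a very poor choice. On the directed cycle with $n$ nodes and unit weights, all resistances equal $1$. There $L_s$ has distortion of order $n$, whereas a complete graph is exact.

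We show in this paper that in the worst case no choice is better than $L_s$. Over all nonnegative weight balanced digraphs with asymmetry at most $\sigma$, the supremum of the least achievable distortion is exactly $1+\sigma^2$ (Theorem~\ref{thm:main}). Hence directed effective resistances are not within any constant factor of undirected ones. The result is an existence statement, and we do not bound the size of the digraphs involved.

The difficulty is that the undirected graph may place its edges anywhere. We overcome it with a self-improvement principle (Theorem~\ref{thm:local}): a distortion that can be achieved for all digraphs with asymmetry below $\sigma$ can also be achieved using only edges between nodes on a common cycle of a prescribed cycle decomposition. To prove it, we place many copies of the digraph in a self-similar network and locate one copy on which the other edges are negligible. Finding a well-behaved copy in a recursively defined graph is a standard strategy for metric embeddings, see e.g.\ \cite{Laakso,LR}. What is specific here is that the recursion is used to forbid edges, and that it is iterated with no loss in distortion.

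\section{PRELIMINARIES}

\subsection{Weight balanced Laplacians}
Let $A=[a_{xy}]\ge0$ be the adjacency matrix of a finite digraph without self-loops, $a_{xy}$ being the weight of the edge from $x$ to $y$. Its Laplacian is $L=\Sigma-A$, with $\Sigma=\mathrm{diag}(A\1)$. By a \emph{network} we mean such a digraph which has at least two nodes, is strongly connected, and is weight balanced ($L^T\1=0$). It is \emph{undirected} if $L=L^T$. An undirected edge of weight $a$ has resistance $1/a$. Vectors are regarded as functions on the nodes, and $\delta_x$ is the indicator of the node $x$.

Write $L_s=\frac{L+L^T}{2}$ and $L_a=\frac{L-L^T}{2}$. Then $L_s$ is the Laplacian of an undirected network. The \emph{asymmetry} of a network $\G$ with Laplacian $L$ is
\[
\sigma(\G)=\max\{|f^TL_ag| :\ f^TL_sf\le1,\ g^TL_sg\le1\}.
\]
A \emph{cycle decomposition} of $\G$ is a finite list of directed simple cycles, each with a positive weight, whose sum is $\G$. Every network has one. An undirected edge is a cycle of length two.

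\subsection{Effective resistance and Kron reduction}
Let $L^\dagger$ be the Moore--Penrose pseudoinverse of $L$, and $L^\dagger_s$ its symmetric part. The effective resistance of \cite{FA21} is
\[
R(x,y)=(\delta_x-\delta_y)^TL^\dagger_s(\delta_x-\delta_y).
\]
The Kron reduction onto a set $T$ of at least two nodes is the Schur complement of $L$ that eliminates the other nodes. We use the following facts \cite{DB,SS}. The function $R$ is a metric. The Kron reduction is a network, undirected if the original is, and it has the same effective resistances on $T$. It does not decrease edge weights and does not increase diagonal entries. The reduction onto $\{x,y\}$ is an undirected edge of resistance $R(x,y)$, so that
\begin{equation}\label{eq:edge}
a_{xy}\,R(x,y)\le1 .
\end{equation}

\begin{lemma}\label{lem:lip}
For every $f$ and all nodes $x,y$ of a network, $|f(x)-f(y)|\le\frac12\|L^Tf\|_1\,R(x,y)$.
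\end{lemma}
\begin{proof}
By the maximum principle, $v=L^\dagger(\delta_x-\delta_y)$ takes values in $[v(y),v(x)]$, an interval of length $R(x,y)$. Now $f(x)-f(y)=(L^Tf)^Tv$, and the entries of $L^Tf$ sum to zero.
\end{proof}

\subsection{Undirected networks and models}
For an undirected network we write $M$ for the Laplacian, $m_{xy}$ for the weights, $r$ for the effective resistance, and $\E(g)=g^TMg$ for the energy. The following facts are classical, see \cite{LP}. First,
\begin{equation}\label{eq:dir}
(g(x)-g(y))^2\le r(x,y)\,\E(g)\qquad\text{for all } g .
\end{equation}
Let $h_{xy}(v)$ be the probability that the random walk from $v$ visits $x$ before $y$. Then $\E(h_{xy})=1/r(x,y)$, and by Lemma~\ref{lem:lip}
\begin{equation}\label{eq:h}
h_{xy}(v)\le r(v,y)/r(x,y).
\end{equation}
Foster's theorem, applied to the Kron reduction onto a node set $U$, gives
\begin{equation}\label{eq:foster}
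\sum_{\{x,y\}\subseteq U}m_{xy}\,r(x,y)\le|U|-1 .
\end{equation}
Finally, let $\nu_x$ be $M_{xx}$ times the law of the walk started at $x$ and stopped when it returns to $x$.
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item The walks that visit a set $Y\not\ni x$ have $\nu_x$-measure $\min\{\E(g): g(x)=1,\ g|_Y=0\}$.
\item The $\nu_x$-integral of the number of crossings of an edge, in a given direction, is the weight of that edge.
\item In the Kron reduction onto $T\supseteq\{x,y\}$, the weight of $\{x,y\}$ is the $\nu_x$-measure of the walks whose first visit to $T$ after time $0$ is at $y$.
\end{enumerate}

\begin{definition}
Let $D\ge1$. A \emph{$D$-model} of a network is an undirected network on the same nodes such that
\[
R(x,y)/D\le r(x,y)\le R(x,y)\qquad\text{for all } x,y.
\]
It is \emph{local} for a cycle decomposition if each of its edges joins two nodes lying on a common cycle of the decomposition.
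\end{definition}

The normalization $r\le R$ can always be arranged by rescaling. Allowing additional nodes would change nothing, since they can be removed by Kron reduction.

\begin{lemma}\label{lem:compact}
Let $R$ be the effective resistance of a network $\G$, and let $R_n\to R$ pointwise. Let $M_n$ be undirected networks on the nodes of $\G$ with $R_n/D\le r_n\le R_n$. Then a subsequence of $M_n$ converges to a $D$-model of $\G$.
\end{lemma}
\begin{proof}
The weights are bounded by \eqref{eq:edge}, so a subsequence converges. By \eqref{eq:dir}, only constant functions have zero energy in the limit, which is therefore connected. Effective resistances depend continuously on a connected Laplacian.
\end{proof}

\section{UNDIRECTED MODELS OF WEIGHT BALANCED NETWORKS}

\subsection{The worst-case distortion}

\begin{theorem}\label{thm:main}
Let $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
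\item If a network has asymmetry at most $\sigma$, then $(1+\sigma^2)L_s$ is a $(1+\sigma^2)$-model of it.
\item For every $D$ with $1\le D<1+\sigma^2$, there is a network with asymmetry less than $\sigma$ that has no $D$-model.
\end{enumerate}
\end{theorem}

Part (i) is the known bound, cf.\ \cite{GL,KS}. Part (ii) rests on the next two statements. The first of them is proved in Sections~\ref{sec:est}--\ref{sec:proof}.

\begin{theorem}\label{thm:local}
Let $\sigma>0$ and $D\ge1$. Suppose that every network with asymmetry less than $\sigma$ has a $D$-model. Then every such network has, for each of its cycle decompositions, a local $D$-model.
\end{theorem}

\begin{lemma}\label{lem:ladder}
If $1\le D<1+\sigma^2$, there is a network with asymmetry at most $\sigma$ and a cycle decomposition for which it has no local $D$-model.
\end{lemma}
\begin{proof}
We use a circular ladder with opposite drifts on its two rails, a discrete form of Taylor dispersion \cite{Taylor}. Let $\ell\ge2$ be an integer with $w:=\ell/(2\sigma^2)>1/2$, and let $N>2\ell+2$ be even. The nodes are $(i,j)$, with $i\in\mathbb{Z}_N$ and $0\le j\le\ell$. A \emph{rung} consists of the nodes with a given $i$, and the \emph{rails} are $j=0$ and $j=\ell$. The cycles are the faces
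\[
(i,0)\to(i+1,0)\to(i+1,1)\to\dots\to(i+1,\ell)\to(i,\ell)\to(i,\ell-1)\to\dots\to(i,0),
\]
with weight $1$, together with undirected edges of weight $w-\frac12$ between consecutive nodes of each rail. In the sum, every rung is an undirected path with unit weights.

\emph{Asymmetry.} For $a,b\in\R^{\mathbb{Z}_N}$ put $(\nabla b)_i=b_{i+1}-b_i$ and $B(a,b)=\frac12\sum_ia_i(b_{i-1}-b_{i+1})$. The form $B$ is skew-symmetric and $|B(a,b)|\le\|a\|_2\|\nabla b\|_2$. If $f^0,f^\ell$ denote the restrictions of $f$ to the rails, then
\[
f^TL_ag=B(f^0,g^0)-B(f^\ell,g^\ell)=B\Big(f^0-f^\ell,\frac{g^0+g^\ell}{2}\Big)+B\Big(\frac{f^0+f^\ell}{2},g^0-g^\ell\Big).
\]
Moreover $f^TL_sf\ge\ell^{-1}\|f^0-f^\ell\|_2^2+2w\|\nabla\frac{f^0+f^\ell}{2}\|_2^2$. By the Cauchy--Schwarz inequality, the asymmetry is at most $\sqrt{\ell/(2w)}=\sigma$.

\emph{Distant nodes.} Reduce each rung to an edge of weight $1/\ell$ and take the Fourier transform in $i$. At frequency $\xi\neq0$, with $\eta=2-2\cos\xi$, the Laplacian becomes a $2\times2$ matrix with diagonal entries $w\eta+\ell^{-1}\mp\mathrm{i}\sin\xi$ and off-diagonal entries $-\ell^{-1}$. Since $\sin^2\xi=\eta-\eta^2/4$, the diagonal entries of its inverse have real part
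\[
\frac{w\eta+\ell^{-1}}{w^2\eta^2+2w\eta/\ell+\sin^2\xi}\le\frac{w\ell+\eta^{-1}}{2w+\ell}.
\]
Let $x_0=(0,0)$ and $y_0=(N/2,0)$. Then $R(x_0,y_0)$ is $4/N$ times the sum of these real parts over the $N/2$ odd multiples $\xi$ of $2\pi/N$. The same sum with $\eta^{-1}$ as summand is the resistance $N/4$ between opposite nodes of the undirected $N$-cycle. Thus
\begin{equation}\label{eq:far}
R(x_0,y_0)\le\frac{2w\ell+N/4}{2w+\ell}.
\end{equation}

\emph{Consecutive rungs.} Let $M$ be a $D$-model. We bound the total weight of its edges between rungs $i$ and $i+1$. Call $\min\{j,\ell-j\}$ the depth of $(i,j)$. The function equal to the depth on one rung and to $0$ elsewhere has $\|L^Tf\|_1=4$. By Lemma~\ref{lem:lip}, an edge between the two rungs whose deeper end has depth in $[2^a,2^{a+1})$ therefore has $r\ge2^a/(2D)$. These edges lie within a set of at most $2^{a+3}$ nodes, so by \eqref{eq:foster} their total weight is at most $16D$. There are at most $\log_2\ell$ relevant integers $a\ge0$.

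Four edges remain, those with both ends on the rails. For $f(i',j)=\phi(i')(1-j/\ell)$ we have
\[
\|L^Tf\|_1\le w\|\nabla^2\phi\|_1+\|\nabla\phi\|_1+\tfrac2\ell\|\phi\|_1 ,
\]
and the same holds with $j/\ell$ in place of $1-j/\ell$. Take for $\phi$ the tent $\phi(i+a)=\max\{1-|a|/\ell,0\}$. Lemma~\ref{lem:lip} and \eqref{eq:edge} show that the two edges joining different rails have weight at most $D(2w/\ell+2)$ each. Setting this $\phi$ to zero for $a>0$ shows that the two edges along the rails have weight at most $D(w+w/\ell+2)$ each. The total weight is thus at most
\[
\mu=D\,(2w+6w/\ell+8+16\log_2\ell).
\]

If $M$ is local, its edges join only equal or consecutive rungs. Apply \eqref{eq:dir} with $g(i,j)$ equal to the distance from $i$ to $0$ in $\mathbb{Z}_N$. Since $\E(g)\le N\mu$, we get $r(x_0,y_0)\ge N/(4\mu)$. For large $\ell$ we have $\mu<2w(1+\sigma^2)=2w+\ell$. For large $N$, \eqref{eq:far} then gives $r(x_0,y_0)>R(x_0,y_0)$, a contradiction.
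\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) On $\1^\perp$ write $L=L_s^{1/2}(I+X)L_s^{1/2}$, where $X$ is skew-symmetric with norm at most $\sigma$. On this subspace $L^\dagger_s=L_s^{-1/2}(I+X^TX)^{-1}L_s^{-1/2}$. Hence the effective resistance of $L_s$ lies between $R$ and $(1+\sigma^2)R$.

(ii) Choose $\sigma'<\sigma$ with $D<1+\sigma'^2$. If every network with asymmetry less than $\sigma$ had a $D$-model, Theorem~\ref{thm:local} would contradict Lemma~\ref{lem:ladder} applied to $\sigma'$.
\end{proof}

\subsection{Two estimates for undirected networks}\label{sec:est}

A metric is \emph{$\lambda$-doubling} if, for every $\rho>0$, each set of diameter at most $\rho$ is a union of at most $\lambda$ sets of diameter at most $\rho/2$. Part (i) of the next lemma is a standard construction, cf.\ \cite{BCK}.

\begin{lemma}\label{lem:cutoff}
Let $M$ be a $D$-model of a network whose resistance $R$ is $\lambda$-doubling. There is $\kappa=\kappa(\lambda,D)$ such that the following hold for every node $x$ and every $\rho>0$.
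\begin{enumerate}[label=(\roman*)]
\item There is a function $\psi$ with values in $[0,1]$ such that $\psi(x)=1$, $\psi(v)=0$ whenever $R(x,v)\ge\rho$, and $\E(\psi)\le\kappa/\rho$.
\item If $R(x,y)\le\rho$, then $(g(x)-g(y))^2\le4\rho\,\E'(g)$ for all $g$. Here $\E'$ is the energy on those edges that have an end $v$ with $R(x,v)<4\kappa\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each $j\ge0$, split $\{v:2^j\rho\le R(x,v)<2^{j+1}\rho\}$ into at most $\lambda'=\lambda'(\lambda,D)$ sets of $R$-diameter at most $2^j\rho/(2D)$. Pick a node $y$ in each set. By \eqref{eq:h}, the function $\max\{2h_{xy}-1,0\}$ vanishes on that set. Its energy is at most $4D/(2^j\rho)$. Let $\psi$ be the minimum of $1$ and all these functions. The energy of a minimum is at most the sum of the energies, so $\E(\psi)\le8D\lambda'/\rho$.

(ii) By an affine change and a truncation, we may assume $g(x)=1$, $g(y)=0$ and $0\le g\le1$. Take $\psi$ from (i) with radius $4\kappa\rho$. By \eqref{eq:dir},
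\[
1/\rho\le\E(\psi g)\le2\E'(g)+2\E(\psi)\le2\E'(g)+1/(2\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:neck}
In an undirected network, let $T$ be a set of nodes at mutual $r$-distances at least $r_0>0$, and let $x\ne y$ belong to $T$. Let $Z$ be a set of nodes within distance $r_1\le r_0/2$ of $T\setminus\{x,y\}$. Let $Y$ be a set of nodes, and $\psi$ a function with $\psi(x)=1$ and $\psi|_Y=0$. Let $\mathcal{B}$ be a set of edges of total weight $m(\mathcal{B})$. If every path from $x$ to $y$ meets $Y\cup Z$ or uses an edge of $\mathcal{B}$, then the weight of $\{x,y\}$ in the Kron reduction onto $T$ is at most
\[
\E(\psi)+2m(\mathcal{B})+4|T|\,r_1/r_0^2 .
\]
\end{lemma}
\begin{proof}
We bound the measure in (W3). The walks that meet $Y$ contribute at most $\E(\psi)$, by (W1). Those that use $\mathcal{B}$ contribute at most $2m(\mathcal{B})$, by (W2). Each remaining walk, for some $v\in T\setminus\{x,y\}$, enters $Z_v=\{z:r(z,v)\le r_1\}$ and then reaches $y$ before $v$. By (W1) with $g=\max\{2h_{xv}-1,0\}$, the walks that enter $Z_v$ have measure at most $4/r_0$. By the strong Markov property and \eqref{eq:h}, at most a fraction $r_1/r_0$ of them then reach $y$ before $v$.
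\end{proof}

\subsection{A self-similar construction}\label{sec:constr}

\begin{definition}
A \emph{labeling} $\omega$ of a cycle decomposition assigns to each cycle $C$ a binary word $\omega(C)$, all words having the same length. It \emph{separates} two nodes if, for some word $p$, the labels of all cycles through one node begin with $p0$ and the labels of all cycles through the other begin with $p1$. A model \emph{respects} $\omega$ if it has no edge between nodes that $\omega$ separates.
\end{definition}

Fix a network $\G$, a cycle decomposition, and a labeling $\omega$ with words of length $k$. For small $\eps>0$ we build a network $\Gamma$ with two terminals, together with a potential $F$ that is constant on each cycle. Besides the cycles, $\Gamma$ contains only undirected edges, which we call \emph{wires}. Asymptotic notation refers to $\eps\to0$.

\begin{enumerate}
\item \emph{Clones.} For each cycle $C$ and each node $v$ on it, create a clone $(v,C)$ of $v$. Place each cycle, with its weight, on its own clones. Join any two clones of the same node by a wire of resistance $\eps$. Put
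\[
F(v,C)=\sum_{i=1}^k\omega_i(C)\,\eps^{2i},\qquad I_z=\eps^{-1}\sum_{z'}\big(F(z)-F(z')\big),
\]
where $z$ is a clone and $z'$ runs over the clones of the same node.

\item \emph{Leads.} Add nodes $o_+$ and $o_-$, with $F(o_\pm)=\pm1$. Join each clone $z$ to $o_\pm$ by a lead of resistance $|F(z)\mp1|/I_z^\pm$, where
\[
I_z^\pm=\max\{\pm I_z,0\}+\eps^{2k+1}.
\]
Since $I_z^\pm=O(\eps)$, each lead has conductance $O(\eps)$. Split each lead into three wires in series, by nodes at resistance $\eps^{1/2}$ and $\eps^{-1/2}$ from $z$. Define $F$ at these nodes by linear interpolation.

\item \emph{Tails.} Let $\tau$ be the sum of the resistances of the wires so far. Join $o_\pm$ to a terminal $t_\pm$ by a wire of resistance $\tau$, called a tail. Put $F(t_\pm)=\pm(1+\tau I_*)$, where $I_*=\sum_zI_z^+=\sum_zI_z^-$.
\end{enumerate}

The wires between clones and the first pieces of the leads are called \emph{short}. Each short wire belongs to one node of $\G$. The second pieces of the leads are called \emph{middle} wires. The wires form a connected simple graph on the nodes of $\Gamma$, and their number $q$ does not depend on $\eps$.

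By construction, $F$ satisfies Kirchhoff's current law for the wires at every node except $t_\pm$, and $F$ is constant on each cycle. Hence
\begin{equation}\label{eq:harm}
L_\Gamma F=L_\Gamma^TF=I_*(\delta_{t_+}-\delta_{t_-}).
\end{equation}
The resistance $\rho_\Gamma$ between the terminals is therefore that of the wires alone, and $2\tau\le\rho_\Gamma\le3\tau$. So each wire has resistance at most $\rho_\Gamma/2$, each tail has resistance at least $\rho_\Gamma/3$, and the resistances of all wires add up to at most $3\rho_\Gamma/2$.

\begin{lemma}\label{lem:module}
\begin{enumerate}[label=(\roman*)]
\item $\limsup_{\eps\to0}\sigma(\Gamma)\le\sigma(\G)$.
\item Suppose that $\omega$ separates $x$ and $y$. For small $\eps$ there is a number $\theta$ such that $F-\theta$ has one sign on the clones of $x$ and the other sign on those of $y$. Moreover, for each middle wire and each short wire of $x$ or $y$, the interval between the values of $F$ at its ends is at distance at least $\eps^{2k}/3$ from $\theta$.
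\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $f,g$ attaining $\sigma(\Gamma)$ and vanishing at a fixed clone. Their energies are at most $1$, so they are bounded on the clones, and they differ by at most $\eps^{1/2}$ on clones of the same node. Their limit points are functions on $\G$ of energy at most $1$. Only the cycles contribute to the skew-symmetric part, and the claim follows.

(ii) Let $p$ be the word in the definition of separation, and let $i-1$ be its length. Put $\theta=\sum_{j<i}p_j\eps^{2j}+\frac12\eps^{2i}$. At a clone $z$ of $x$ or $y$ we have $I_z^\pm=O(\eps^{2i+1})$. So on the short wires of $x$ and $y$ we have $F-\theta=\pm\frac12\eps^{2i}+O(\eps^{2i+1})$, with opposite signs for the two nodes.

For an arbitrary clone $z$, $|F(z)-\theta|\sim c\,\eps^{2j}$ with $j\le i$ and $c\in\{\frac12,1\}$. Along a middle wire, $F$ differs from $F(z)$ by $sI_z^\pm$ in absolute value, with $\eps^{1/2}\le s\le\eps^{-1/2}$. For small $\eps$, $I_z^\pm$ is a nonzero polynomial in $\eps$ containing only odd powers. Therefore, uniformly in $s$, the quantity $sI_z^\pm$ is either $O(\eps^{2j+1/2})$ or at least a positive constant times $\eps^{2j-1/2}$. In both cases $|F-\theta|\ge\eps^{2j}/3$ along the whole wire.
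\end{proof}

To \emph{expand} a wire $e$ of resistance $\rho_e$ means to replace it by a copy of $\Gamma$, attached at its terminals and scaled so that the resistance of the copy between them is $\rho_e$. The wires of this copy are the \emph{children} of $e$. Start from a single wire of resistance $1$. For $0<\rho<1$, let $\Hn_\rho$ be obtained by repeatedly expanding the wires of resistance greater than $\rho$, until none is left. Cycles are never expanded.

Fix a small $\rho_0$ and put $\Hn=\Hn_{\rho_0}$. In the rest of this section and the next, $R$ denotes the resistance of $\Hn$. A \emph{stage} is any network obtained from the initial wire by some of the expansions leading to $\Hn$. Each stage is the Kron reduction of $\Hn$ onto its nodes. The \emph{cell} $V_e$ of a wire $e$ consists of its ends and of all nodes created by expanding $e$ and its descendants.

A function $g$ on a stage extends to a function $\bar g$ on $\Hn$: at each further expansion, use the function $aF+b$ that has the required values at the terminals. On the cell of a wire of the stage, $\bar g$ lies between its values at the two ends. By \eqref{eq:harm}, the vector $L^Tg$ is only padded with zeros in this process.

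For a function $f$ on $\Hn$ and a wire $e$ with ends $x,y$, put $W_e(f)=(f(x)-f(y))^2/\rho_e$. If $e$ is expanded, let $f_e$ be the function $aF+b$ on its copy of $\Gamma$ that agrees with $f$ at $x$ and $y$. Since $F$ is harmonic for the wires,
\[
\Delta_e(f):=\sum_{e'\text{ child of }e}W_{e'}(f-f_e)=\sum_{e'\text{ child of }e}W_{e'}(f)-W_e(f).
\]
Summing over $e$ gives
\begin{equation}\label{eq:tele}
\sum_{e\text{ expanded}}\Delta_e(f)\le\sum_{e\text{ not expanded}}W_e(f).
\end{equation}

\begin{lemma}\label{lem:H}
The network $\Hn$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sigma(\Hn)\le\sigma(\Gamma)$.
\item Every node of $V_e$ is within $R$-distance $3\rho_e$ of each end of $e$.
\item Let $U$ be a set of nodes of a stage, joined to the other nodes of that stage only by wires, of total conductance at most $\gamma$. Let $v$ lie in the cell of a wire of the stage with both ends in $U$, and let $v'$ lie in no cell of a wire of the stage with an end in $U$. Then $R(v,v')\ge1/\gamma$.
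\item $R$ is $\lambda$-doubling, with $\lambda$ depending only on $q$.
\item There is $\beta=\beta(q,D)$ such that, in every $D$-model of $\Hn$, $\sum_{e\text{ expanded}}\Delta_e(f)\le\beta\,\E(f)$ for all $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $S_e$ and $K_e$ be the symmetric and skew-symmetric parts of the Laplacian of the cycles created by expanding $e$. Both annihilate $f_e$ and $g_e$. Applying the definition of $\sigma(\Gamma)$ to $f-f_e$ and $g-g_e$ gives
\[
|f^TK_eg|\le\sigma(\Gamma)\big(f^TS_ef+\Delta_e(f)\big)^{1/2}\big(g^TS_eg+\Delta_e(g)\big)^{1/2}.
\]
Sum over $e$, and use the Cauchy--Schwarz inequality and \eqref{eq:tele}.

(ii) By \eqref{eq:edge}, applied in a stage, the ends of any wire $e$ are within distance $\rho_e$. If $e$ is expanded, the nodes of its copy are therefore within $\frac32\rho_e$ of each end. By induction, every other node of $V_e$ is within $3\rho_e/2$ of one of them.

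(iii) The indicator $g$ of $U$ satisfies $\|L^Tg\|_1\le2\gamma$ in the stage. Also $\bar g(v)=1$ and $\bar g(v')=0$. Apply Lemma~\ref{lem:lip} to $\bar g$.

(iv) Let $\rho_0\le\rho<1$. Group together the nodes of $\Hn_\rho$ that were created by the same expansion, the two initial nodes forming singleton groups. Each cycle stays within a group. Expansions do not change the number of wires at an existing node, so each group meets at most $2q$ wires of $\Hn_\rho$. A wire between different groups is a tail, and hence has resistance greater than $\rho/3$.

Given a node $v$ of $\Hn$, take a wire of $\Hn_\rho$ whose cell contains $v$, and let $U$ be the union of the groups of its ends. By (iii),
\begin{equation}\label{eq:cover}
\{v':R(v,v')<\rho/(12q)\}\ \text{ is covered by the cells of at most $4q$ wires of }\Hn_\rho .
\end{equation}
Descend $j$ generations, splitting the cell of any unexpanded wire into its two nodes. By (ii), each of these cells is then a union of at most $2q^j$ sets of diameter at most $6\cdot2^{-j}\rho$. With $2^j\ge288q$, this proves the doubling property at diameter $\rho/(24q)$. For $\rho\ge1$ the same argument applies to the cell of the initial wire. For $\rho\le\rho_0$, a set of diameter at most $\rho/(24q)$ has at most $8q$ nodes, by \eqref{eq:cover} for $\rho_0$.

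(v) Apply Lemma~\ref{lem:cutoff}(ii) to the ends of each unexpanded wire $e$, with $\rho=\rho_e\le\rho_0$. By (iv) and the last sentence of its proof, the number of nodes in a ball of radius $4\kappa\rho_0$ is bounded in terms of $q$ and $D$. Each node meets at most $q$ unexpanded wires. So each edge of the model is counted a bounded number of times, and \eqref{eq:tele} gives the claim.
\end{proof}

\subsection{From arbitrary models to local models}\label{sec:proof}

An edge of a model of $\Hn$ that jumps between cells spends energy in only one copy of $\Gamma$, whereas the potential drop across $\Hn$ is felt in every generation of copies. With many generations, some copy must be almost free of jumps across the levels of $F$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We prove the following statement by induction on $d$.
\begin{quote}
$P(d)$: for every network with asymmetry less than $\sigma$, every cycle decomposition, and any $d$ labelings, there is a $D$-model that respects all $d$ labelings.
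\end{quote}
This suffices. For each node $x$, label the cycles through $x$ by $0$ and the others by $1$. A model that respects all these labelings is local.

$P(0)$ is the hypothesis. Assume $P(d)$, and let $\G$ be given with $\sigma(\G)<\sigma$, a cycle decomposition, and labelings $\omega^1,\dots,\omega^d,\omega$. Build $\Gamma$ and $\Hn$ from $\omega$. For small $\eps$ and every $\rho_0$ we have $\sigma(\Hn)<\sigma$, by Lemmas~\ref{lem:module}(i) and \ref{lem:H}(i). The constants $q,\lambda,\kappa,\beta$ depend on neither $\eps$ nor $\rho_0$.

\medskip
\emph{Step 1: extending the first $d$ labelings.} Decompose $\Hn$ into the copies of the cycles of $\G$ and the unexpanded wires, the latter viewed as cycles of length two. Say that such a cycle \emph{arises from} a wire $e$ if it is $e$ itself, or is created by expanding $e$ or a descendant of $e$. In $\Gamma$, assign the three wires of each lead to the clone of that lead, and assign each wire between two clones to one of them.

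Fix $\omega'\in\{\omega^1,\dots,\omega^d\}$. For each expanded wire $e$, we give every cycle of $\Hn$ a word, its \emph{$e$-block}, as follows.
\begin{itemize}
\item The copy of $C$ created by expanding $e$ gets $\omega'(C)$.
\item A cycle arising from a child of $e$ assigned to a clone $(v,C)$ gets $\omega'(C)$.
\item Every other cycle gets the zero word of the same length.
\end{itemize}
Order the expanded wires so that ancestors precede descendants, and label each cycle by the concatenation of its blocks. All cycles arising from $e$ then have the same blocks before the $e$-block. By $P(d)$, there is a $D$-model $M$ of $\Hn$ that respects the $d$ labelings so obtained.

\medskip
\emph{Step 2: choosing a copy.} Let $u$ be the function $h_{xy}$ of $M$ for the two ends $x,y$ of the initial wire. Their $R$-distance is $1$, so $\E(u)\le D$. Abbreviate $W_e=W_e(u)$ and $\Delta_e=\Delta_e(u)$. For an expanded wire $e$ put
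\[
\Delta_e^*=\sum_{j\ge0}2^{-j/2}\sum_{e'}\Delta_{e'},
\]
where $e'$ runs over the expanded descendants of $e$ that lie $j$ generations below it. By Lemma~\ref{lem:H}(v), $\sum_e\Delta_e^*\le4\beta D$.

The wires of the copy replacing $e$ are connected, and their resistances add up to at most $\frac32\rho_e$. Hence $|u-u_e|\le(\frac32\rho_e\Delta_e)^{1/2}$ on the nodes of that copy. For $v\in V_e$, add these bounds along a chain $e=e_0,e_1,\dots$ of expansions that ends with a copy containing $v$. Since $\rho_{e_j}\le2^{-j}\rho_e$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sup}
|u(v)-\bar u_e(v)|^2\le\tfrac32\rho_e\Big(\sum_j2^{-j/2}\Delta_{e_j}^{1/2}\Big)^2\le6\rho_e\Delta_e^*,
\end{equation}
where $\bar u_e$ is the extension of $u_e$ to $V_e$.

Let $X_e$ be the energy of $u$ on those edges of $M$ whose ends both lie in $V_e$, but not in the cell of a single child of $e$. If neither of two wires descends from the other, their cells share at most one node. So each edge of $M$ is counted for at most one $e$, and $\sum_eX_e\le D$.

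Given $J$, take $\rho_0$ so small that all wires of the first $J$ generations are expanded. The initial wire has $W_e=1$, and all $\Delta_e$ are nonnegative, so $\sum W_e\ge1$ in each of these generations. Consequently some expanded wire $e$ satisfies
\begin{equation}\label{eq:good}
W_e>0,\qquad \Delta_e^*+X_e\le\frac{(4\beta+1)D}{J}\,W_e .
\end{equation}
Rescale the weights of $\Hn$ and $M$ by a common factor, so that the copy replacing $e$ is $\Gamma$ itself. Replace $u$ by an affine image, so that $u_e=F$. These changes preserve \eqref{eq:sup} and \eqref{eq:good}, and now $\rho_e$ and $W_e$ do not depend on $J$. Choosing $J$ large in terms of $\eps$, we obtain
\begin{equation}\label{eq:small}
\max_{V_e}|u-\bar F|\le\eps^{2k}/12,\qquad X_e\le\eps^{4k+1}.
\end{equation}

In this copy choose one clone of each node of $\G$, and identify the resulting set $T$ with the node set of $\G$. Let $R_\eps$ be the restriction of $R$ to $T$, and let $M_\eps$ be the Kron reduction of $M$ onto $T$.

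\medskip
\emph{Step 3: $R_\eps$ tends to the resistance of $\G$.} The Kron reduction of $\Hn$ onto all clones of the chosen copy has Laplacian $L^{\rm cyc}+\eps^{-1}L^{\rm cl}+O(\eps)$. Here $L^{\rm cyc}$ comes from the cycles, and $\eps^{-1}L^{\rm cl}$ from the wires between clones. The last term is the reduction of the rest of $\Hn$, which is attached to the clones only by leads of conductance $O(\eps)$.

For $x,y\in T$, consider the potential in this reduced network that has source $\delta_x-\delta_y$ and vanishes at $y$. Its maximum and its energy both equal $R_\eps(x,y)$, which is bounded by \eqref{eq:edge} and the triangle inequality. So any limit point is constant on the clones of each node. Summing the equations over the clones of a node cancels the term $L^{\rm cl}$. The limit point is therefore the corresponding potential in $\G$, which proves the claim.

In particular, the $r$-distances in $T$ are bounded below by some $r_0>0$ independent of $\eps$. By Lemma~\ref{lem:compact}, $M_\eps$ converges to a $D$-model of $\G$ along some sequence $\eps\to0$.

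\medskip
\emph{Step 4: the limit respects all $d+1$ labelings.} Let $x,y\in T$ be separated by one of them. In the chosen copy, let $Z$ be the union of the cells of the short wires belonging to nodes other than $x$ and $y$. Let $Y$ be the set of nodes of $\Hn$ that lie in no cell of a short or middle wire of this copy.

By Lemma~\ref{lem:H}(ii), every node of $Z$ is within distance $4\eps^{1/2}$ of $T\setminus\{x,y\}$. Apply Lemma~\ref{lem:H}(iii) with $U$ the set of ends of short wires. Only middle wires leave $U$, so $R(x,v)\ge1/(2q\eps^{1/2})$ for all $v\in Y$. Lemma~\ref{lem:cutoff}(i) then provides $\psi$ with $\psi(x)=1$, $\psi|_Y=0$ and $\E(\psi)\le2q\kappa\eps^{1/2}$.

Call a node \emph{free} if it lies outside $Y\cup Z$. Every free node lies in the cell of a middle wire, or of a short wire of $x$ or $y$. There are two cases.

Suppose first that $x$ and $y$ are separated by $\omega'\in\{\omega^1,\dots,\omega^d\}$, with prefixes $p0$ and $p1$ of length $i$. All cycles through a given free node arise from $e$, and they agree in the first $i$ letters of the $e$-block. Two free nodes for which these $i$ letters differ are separated by the extended labeling, so they are not adjacent in $M$. These letters do differ for $x$ and $y$. Hence every path of $M$ from $x$ to $y$ meets $Y\cup Z$, and we put $\mathcal{B}=\emptyset$.

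Suppose instead that $x$ and $y$ are separated by $\omega$, and take $\theta$ from Lemma~\ref{lem:module}(ii). By \eqref{eq:small}, on the cell of each middle wire and of each short wire of $x$ or $y$, the function $u-\theta$ has constant sign and absolute value at least $\eps^{2k}/4$. Its signs at $x$ and $y$ are opposite. Let $\mathcal{B}$ consist of the edges of $M$ that join free nodes of opposite signs. Every path from $x$ to $y$ meets $Y\cup Z$ or uses $\mathcal{B}$. The cells of the remaining children of $e$ contain at most one free node each. So every edge of $\mathcal{B}$ is counted in $X_e$, and
\[
m(\mathcal{B})\le X_e\,(\eps^{2k}/2)^{-2}\le4\eps .
\]

In both cases, Lemma~\ref{lem:neck} bounds the weight of $\{x,y\}$ in $M_\eps$ by
\[
2q\kappa\,\eps^{1/2}+8\eps+16\,|T|\,\eps^{1/2}/r_0^2 ,
\]
which tends to $0$. This proves $P(d+1)$.
\end{proof}

\section{ELECTRICAL NETWORKS AND COMMUTE TIMES}

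The commute time $K(x,y)$ of a Markov chain is the expected duration of a trip from $x$ to $y$ and back. For the random walk $\Sigma^{-1}A$ on a network, it equals $\mathrm{tr}(\Sigma)\,R(x,y)$ \cite{DS,Boley}. In particular, the commute times of a reversible chain are the effective resistances of an undirected network \cite{Chandra}. Theorem~\ref{thm:main} therefore answers the approximate form of the question of Doyle and Steiner, and unweighted digraphs suffice.

\begin{corollary}
For every $D\ge1$ there is a finite, simple, strongly connected Eulerian digraph whose simple random walk has commute times $K$ with the following property. There is no irreducible reversible chain, on the same or a larger finite state space, whose commute times $K'$ satisfy
\[
K(x,y)/D\le c\,K'(x,y)\le K(x,y)
\]
for some $c>0$ and all nodes $x,y$ of the digraph.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(ii), some network has no $D$-model. By Lemma~\ref{lem:compact}, this remains true after a small perturbation of the weights in a cycle decomposition. After rescaling, we may thus assume that all edge weights are integers. Replace each edge of weight $a$ by $a$ directed paths of length two, with unit weights and new midpoints. The resulting digraph is simple and Eulerian, and its Kron reduction onto the original nodes is the original network. A reversible chain as in the statement would yield, by rescaling and Kron reduction, a $D$-model of that network.
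\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

For a weight balanced Laplacian, symmetrization and pseudoinversion can be performed in either order, and the two orders give different effective resistances \cite{FA21,FA23}. For nonnegative digraphs, we have shown that the worst-case gap $1+\sigma^2$ between the two is also the worst-case gap between the directed resistance and the whole family of resistor networks. The negative weights of $(L_s^\dagger)^\dagger$ are thus essential, even if resistances are required only up to a constant factor.

Our digraphs come from an iterated limiting argument. It remains to determine how the worst-case distortion of node-to-node resistances grows with the number of nodes. It also remains open whether this distortion is bounded on the nonnegative digraphs whose Laplacian is normal.

\end{document}
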